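\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[letterpaper, top=2.54cm, bottom=2.54cm, left=2.18cm, right=2.18cm]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\diag}{\operatorname{diag}}

\title{Nash Equilibrium Learning without Contraction or Regularity for Linear-Quadratic Jump-Diffusion Games: Deflated Policy Iteration and Finite-Data Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
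This paper studies the learning of closed-loop Nash equilibria in infinite-horizon \(N\)-player linear-quadratic games with controlled drift, diffusion and jumps. Wang, Li, Fan, Shen and Xu proved local geometric convergence of policy iteration under a contraction certificate, with exact expectations as data. We replace the certificate by the mere existence of an equilibrium, which may be degenerate or non-isolated. Our algorithm combines deflated Newton steps with a search. Given exact, persistently exciting data and any stabilizing initial profile, it has stabilizing iterates and converges quadratically to an equilibrium after a finite search. We then treat sampled data, obtained with state resets or, under a rank condition, from one trajectory. Suppose that bounds are known on the coefficients and on a jump moment of order \(p\in(2,4]\). The iterates then converge almost surely to an exact equilibrium, with error \(O_{\Pb}(T^{-(1-2/p)})\) after observation time \(T\), and with prescribed probability all of them are stabilizing. The exponent is optimal. For \(p=2\), even with resets, no learner is consistent on all games that have an equilibrium. The rates hold for each fixed game, not uniformly, and we give no bound on the length of the search.
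\end{abstract}

\section{Introduction}
\label{sec:introduction}
When several agents steer a system exposed to small fluctuations and to sudden shocks, each action affects both the mean motion and the risk borne by the others. A natural prediction of their behavior is a feedback Nash equilibrium. If the dynamics are unknown, it has to be learned from observations. No method can succeed in a game that has no equilibrium. This paper asks whether that is the only obstruction coming from the game, and how quickly an equilibrium can be learned.

In the linear quadratic (LQ) case, feedback equilibria are described by coupled Riccati equations~\cite{starr,basar,sun}. Convergence results for the usual iterations are local or need additional structure. Sagara et al.~\cite{sagara} obtained quadratic convergence of a Newton scheme for weakly coupled stochastic games. Nortmann et al.~\cite{nortmann} gave local criteria for Lyapunov and Riccati iterations. Handwerker et al.~\cite{handwerker} showed that sequential policy iteration preserves mean-square stability under control-dependent noise, and that it converges locally and linearly under a spectral condition. Th\"ommes et al.~\cite{thommes} analyzed the local behavior of policy gradient dynamics, which can fail to converge.

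Reinforcement learning (RL) replaces the model by data; see~\cite{vamvoudakis,nortmann} for deterministic games. For discrete-time games with additive noise, Chu et al.~\cite{chu} proved finite-data rates for decentralized learners, assuming that the best-response map contracts globally toward the equilibrium. Least-squares estimation of second-moment dynamics under multiplicative noise is studied in~\cite{di,xing,coppens,twostage}.

The closest work is that of Wang, Li, Fan, Shen and Xu~\cite{wang}, whose model we adopt. Their Theorems~1 and~2 require simultaneous policy iteration to be a contraction on an invariant ball around the initial profile. They conclude that the iterates are stabilizing and converge geometrically to an equilibrium. Their Theorem~3 transfers this conclusion to off-policy Q-learning, assuming persistence of excitation and exact conditional expectations.

Two difficulties arise in going further. First, a game may have a unique equilibrium that is unstable for policy iteration, so that no contraction certificate exists. Second, an equilibrium may be degenerate. An arbitrarily accurate estimate of the game may then have no equilibrium, or only equilibria far from the true ones. Thus even an exact solver for the estimated game is not enough. We give examples of all these phenomena.

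Our approach rests on a countable family of auxiliary polynomial systems that does not depend on the unknown dynamics. Whenever the game has an equilibrium, some member of the family has an equilibrium as a nonsingular zero. We run Newton's method on one member at a time and abandon it when a computable test fails. Wrong members are eventually abandoned, while a correct member, started close enough and late enough, is kept forever.

Several ingredients are borrowed. The auxiliary systems come from deflation~\cite{leykin,hauenstein}, and Lemma~\ref{lem:deflation} follows a desingularization argument of Wilkie~\cite{wilkie}. Zeng~\cite{zeng} uses deflation for singular equations with inexact data, and Lee and Liao~\cite{lee} restore parametric rates when the form of a Jacobian degeneracy is known. Part of our test is of Newton--Kantorovich type~\cite{ortega}. Deciding a hypothesis with finitely many errors goes back to Cover~\cite{cover}, and Dembo and Peres~\cite{dembo} found a moment threshold for that problem. Once the coefficients are known exactly, real algebraic algorithms~\cite{renegar} can also solve the equilibrium equations. The principal new results here are therefore those for inexact data and unknown degeneracy.

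Our contributions are as follows.
\begin{enumerate}
\item \textbf{Convergence if and only if an equilibrium exists.} Given a stabilizing initial profile and estimates with valid error bounds tending to zero, deflated policy iteration has stabilizing iterates, and it converges to an equilibrium exactly when there is one (Theorem~\ref{thm:global}). Under the data assumptions of~\cite{wang}, convergence is eventually quadratic (Corollary~\ref{cor:population}).

\item \textbf{Finite-data rates at arbitrary degeneracy.} Suppose that bounds are known on the coefficients and on a jump moment of order \(p\in(2,4]\), and that either resets are available or a rank condition holds. In every game that has an equilibrium, off-policy Q-learning converges almost surely to one, with error \(O_{\Pb}(T^{-(1-2/p)})\). Stability and the gain from unilateral deviation are certified from the data (Theorem~\ref{thm:finite}).

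\item \textbf{Matching limits.} The exponent \(1-2/p\) cannot be increased. With only square-integrable jumps, as in~\cite{wang}, no learner is consistent on all games that have an equilibrium, even with resets (Theorem~\ref{thm:lower}).
\end{enumerate}
As in~\cite{wang}, the learner is centralized and knows the cost weights. The search phase is finite, but we do not claim that it is efficient. The constants in the rates depend on the game, and Section~\ref{sec:examples} shows that they must.

Section~\ref{sec:game} writes the equilibrium conditions as a polynomial system. Section~\ref{sec:rl} contains the algorithms, their analysis and the lower bounds. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notation.}
\(\mathcal S^n\) is the space of symmetric \(n\times n\) matrices with the trace inner product \(\langle\cdot,\cdot\rangle\), and \(P>0\) means that \(P\) is positive definite. Matrix spaces are identified with Euclidean spaces through fixed orthonormal bases. We write \(|\cdot|\) for the Euclidean, Frobenius and Hilbert--Schmidt norms, \(\|\cdot\|\) for the operator norm, and \(\bar B(z,r)\) for a closed ball. The relation \(a_l=O_{\Pb}(b_l)\) means that \(a_l/b_l\) is bounded in probability. On a filtered probability space satisfying the usual conditions, \(W\) is a scalar Brownian motion and \(\Pi\) is an independent Poisson random measure on \(\R_+\times\mathcal E\), where \(\mathcal E=\R\setminus\{0\}\). Its intensity is \(\dd s\,\lambda(\dd e)\) with \(\lambda\) \(\sigma\)-finite, and \(\widetilde\Pi\) is the compensated measure.

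\section{Nash Equilibria of the Infinite-Horizon \texorpdfstring{\(N\)}{N}-Player Game}
\label{sec:game}
This section defines the game and relates equilibria to polynomial residuals. Player \(j\in\{1,\dots,N\}\) chooses \(u_j\in\R^{m_j}\). Let \(u\in\R^m\) be the stacked control, and put \(d=n+m\). The state \(X\in\R^n\) satisfies
\begin{equation}
\label{eq:dynamics}
\dd X=(AX+Bu)\,\dd s+(CX+Du)\,\dd W+\int_{\mathcal E}\bigl(E(e)X(s-)+F(e)u\bigr)\widetilde\Pi(\dd s,\dd e),\qquad X(0)=x.
\end{equation}
Here \(B=[B_1,\dots,B_N]\), the matrices \(D\) and \(F\) are partitioned likewise, and \(E,F\) are square integrable with respect to \(\lambda\). Player \(i\) minimizes
\[
J_i=\E\int_0^\infty\Bigl(X^\top N_iX+\sum_{j=1}^Nu_j^\top R_{ij}u_j\Bigr)\dd s,\qquad N_i>0,\quad R_{ij}>0 .
\]
Let \(\mu>0\) be the smallest eigenvalue among all \(N_i\) and \(R_{ii}\). A feedback profile is a matrix \(K\in\R^{m\times n}\) with row blocks \(K_j\).

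\begin{definition}
A profile \(K\) is \emph{stabilizing} if \(u=KX\) gives \(\E|X(s)|^2\to0\) for every \(x\). A deviation \(u_i\) is \emph{admissible} if it is predictable, \(\E\int_0^\infty|u_i|^2\dd s<\infty\), and \(\E|X(s)|^2\to0\) when the other players use \(u_j=K_jX\). A stabilizing \(K\) is a \emph{\(\gamma\)-equilibrium} if
\[
J_i(x;K)\le(1+\gamma)J_i(x;u_i,K_{-i})
\]
for all \(i\), all \(x\) and all admissible \(u_i\). For \(\gamma=0\), it is a \emph{closed-loop Nash equilibrium}, or simply an \emph{equilibrium}.
\end{definition}

The dynamics enter the game only through the linear map \(H:\mathcal S^n\to\mathcal S^d\) given, for \(y=(x,u)\), by
\[
y^\top H(P)y=2x^\top P(Ax+Bu)+(Cx+Du)^\top P(Cx+Du)+\int_{\mathcal E}(Ex+Fu)^\top P(Ex+Fu)\,\lambda(\dd e).
\]
Put \(\mathbf K=[I_n,K^\top]^\top\) and \(\mathcal L_K(P)=\mathbf K^\top H(P)\mathbf K\). We use the standard Lyapunov criterion; see~\cite[Lemma~1]{wang}. The exponential decay follows from the strict inequality by It\^o's formula.

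\begin{lemma}
\label{lem:lyapunov}
A profile \(K\) is stabilizing if and only if \(\mathcal L_K(P)<0\) for some \(P>0\). In that case \(\E|X(s)|^2\) decays exponentially, \(\mathcal L_K\) is invertible, and \(-\mathcal L_K^{-1}\) preserves positive definiteness.
\end{lemma}

Let \(z=(K,P_1,\dots,P_N)\in\R^\nu\), where \(\nu=mn+Nn(n+1)/2\). Let \(\iota_i\in\R^{d\times m_i}\) embed the control of player \(i\) into \(y\). For an arbitrary linear map \(\Theta:\mathcal S^n\to\mathcal S^d\), define the Q-matrices, evaluation residuals and stationarity residuals by
\[
Q_i=\Theta(P_i)+\diag(N_i,R_{i1},\dots,R_{iN}),\qquad
\Upsilon_i=\mathbf K^\top Q_i\mathbf K,\qquad \Xi_i=\iota_i^\top Q_i\mathbf K .
\]
Collect the residuals in \(f(z,\Theta)=(\Upsilon_i,\Xi_i)_{i=1}^N\in\R^\nu\). This is a polynomial map in \((z,\Theta)\) whose coefficients depend only on the weights. Set
\[
\mathcal Z=\{z: f(z,H)=0,\ P_1,\dots,P_N>0\}.
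\]
Part (ii) of the next lemma is the characterization in~\cite[Lemma~2]{wang}, and part (i) is a quantitative form of it.

\begin{lemma}[Residuals and equilibria]
\label{lem:residual}
\begin{enumerate}
\item[(i)] If all \(P_i>0\) and \(|f(z,H)|\le\omega\le\mu/2\), then \(K\) is stabilizing and is a \((5\omega/\mu)\)-equilibrium.
\item[(ii)] A profile \(K\) is an equilibrium if and only if it is the gain component of a point of \(\mathcal Z\). The \(P_i\) are then its value matrices.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have \(\mathcal L_K(P_i)\le\Upsilon_i-N_i<0\), so \(K\) is stabilizing. Consider an admissible deviation \(u_i=K_iX+v\) with finite cost \(J\). Then \(\E\int_0^\infty|X|^2\dd s\le J/\mu\). It\^o's formula for \(X^\top P_iX\) gives
\begin{equation}
\label{eq:cost}
J=x^\top P_ix+\E\int_0^\infty\bigl(X^\top\Upsilon_iX+2v^\top\Xi_iX+v^\top\iota_i^\top Q_i\iota_iv\bigr)\dd s .
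\end{equation}
Since \(\iota_i^\top Q_i\iota_i\ge R_{ii}\ge\mu I\), the integrand is at least \(-(\omega+\omega^2/\mu)|X|^2\). With \(t=\omega/\mu\), this gives \(x^\top P_ix\le(1+t+t^2)J\). The choice \(v=0\) gives \((1-t)J_i(x;K)\le x^\top P_ix\). Finally, \((1+t+t^2)/(1-t)\le1+5t\) for \(t\le1/2\).

(ii) Sufficiency is the case \(\omega=0\). Conversely, let \(K\) be an equilibrium. Lemma~\ref{lem:lyapunov} provides \(P_i>0\) with \(\Upsilon_i=0\). For small \(t>0\), the deviation \(v=-t\Xi_iX\) is admissible, and the integrand in~\eqref{eq:cost} is at most \(-t|\Xi_iX|^2\). It strictly lowers the cost from any \(x\) with \(\Xi_ix\ne0\). Hence \(\Xi_i=0\).
\end{proof}

We call \(z\in\mathcal Z\) \emph{regular} if \(D_zf(z,H)\) is invertible, and \emph{degenerate} otherwise.

\begin{remark}
\label{rem:regular}
The equilibria covered by~\cite{wang} are regular. Indeed, solving \(\Upsilon_i=0\) for the \(P_i\) turns the stacked stationarity residual into \(\mathcal M(K)(K-\mathcal T(K))\). Here \(\mathcal T\) is the policy-iteration map of~\cite{wang}, and \(\mathcal M\) is the improvement matrix, assumed there to be invertible. At a fixed point \(K^*\), the corresponding Schur complement of \(D_zf\) is \(\mathcal M(K^*)(I-D\mathcal T(K^*))\). It is invertible when \(D\mathcal T(K^*)\) is a contraction in some norm.
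\end{remark}

\section{Reinforcement Learning Algorithms and Their Limits}
\label{sec:rl}
We first analyze an algorithm driven by arbitrary estimates of \(H\). We then construct such estimates from off-policy data, and finally prove lower bounds.

\subsection{Deflated policy iteration}
\label{subsec:pi}
A Newton step for \(f\) solves the linearized evaluation and improvement equations together. It therefore accounts for the effect of each gain update on the other players' values. Near a degenerate equilibrium this step is ill conditioned, so we allow other systems in place of \(f\).

For polynomials \(g=(g_1,\dots,g_c)\) and \(\varphi\) in \((z,\Theta)\), and a set \(I\subset\{1,\dots,\nu\}\) with \(c+1\) elements, put
\[
\partial_{g,I}\varphi=\det\frac{\partial(g_1,\dots,g_c,\varphi)}{\partial z_I}.
\]

\begin{definition}
Let \(\mathfrak D_0\) consist of the empty tuple. For \(c<\nu\), let \(\mathfrak D_{c+1}\) consist of all tuples \((g,\varphi)\) with \(g\in\mathfrak D_c\) and either
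\[
\varphi=z_j-a\quad(1\le j\le\nu,\ a\in\mathbb Q)\qquad\text{or}\qquad
\varphi=\partial_{g,I_1}\cdots\partial_{g,I_s}f_k\quad(s\ge0,\ 1\le k\le\nu).
\]
The elements of \(\mathfrak D=\mathfrak D_\nu\) are called \emph{deflated systems}.
\end{definition}

The set \(\mathfrak D\) is countable, contains \(f\), and can be listed without knowing \(H\).

\begin{lemma}[Deflation]
\label{lem:deflation}
Let \(\mathcal U\subset\R^\nu\) be an open set that meets \(\mathcal Z\). There exist \(z^*\in\mathcal Z\cap\mathcal U\) and \(g\in\mathfrak D\) such that \(g(z^*,H)=0\) and \(D_zg(z^*,H)\) is invertible.
\end{lemma}

\begin{proof}
Fix \(\Theta=H\), and shrink \(\mathcal U\) so that all \(P_i>0\) on it. Let \(c\) be the largest integer for which there are \(g\in\mathfrak D_c\) and \(z^*\in\mathcal Z\cap\mathcal U\) with \(g(z^*)=0\) and \(\operatorname{rank}Dg(z^*)=c\). The value \(c=0\) qualifies. Suppose that \(c<\nu\).

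Choose a set \(J\) of \(c\) indices such that \(\Delta=\det(\partial g/\partial z_J)\) is nonzero at \(z^*\), with \(\Delta=1\) if \(c=0\). Near \(z^*\), the set \(V=\{g=0\}\) is a real-analytic manifold with coordinates \((z_j)_{j\notin J}\).

Assume first that \(f\) vanishes on \(V\) near \(z^*\). Fix \(j\notin J\) and choose a nearby \(z'\in V\) whose coordinate \(a=z'_j\) is rational. Then \(z'\in\mathcal Z\cap\mathcal U\), and \((g,z_j-a)\) vanishes at \(z'\) with rank \(c+1\). This contradicts maximality.

Otherwise, by analyticity, some \(f_k|_V\) vanishes at \(z^*\) to a finite order \(s+1\ge1\). For \(j\notin J\), the vector field \(\partial_{g,J\cup\{j\}}\) annihilates \(g_1,\dots,g_c\), so it is tangent to \(V\). It sends \(z_j\) to \(\pm\Delta\) and the other coordinates of \(V\) to zero. Hence it acts on \(V\) as \(\pm\Delta\,\partial/\partial z_j\). If a function vanishes to a positive finite order, one of its partial derivatives vanishes to order exactly one less. Multiplication by \(\Delta\) does not change the order. Applying \(s\) suitable fields to \(f_k\) therefore gives \(\varphi\) such that \(\varphi|_V\) vanishes at \(z^*\) to order exactly one. Then \((g,\varphi)\in\mathfrak D_{c+1}\) vanishes at \(z^*\) with rank \(c+1\), again a contradiction.
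\end{proof}

The learner does not know which \(g\) is appropriate, and a zero of \(g\) need not be an equilibrium. The following test addresses both problems. Let \(k\) be the maximal degree of the components of \((f,g)\), and let \(c_g\) be the sum of the absolute values of all their coefficients. For \(R\ge1\), put \(\Lambda_g(R)=1+k^2c_gR^k\). This number bounds the first and second derivatives of \(f\) and \(g\) wherever all coordinates of \((z,\Theta)\) lie in \([-R,R]\).

\begin{definition}[Certificate]
\label{def:test}
Given \(g\in\mathfrak D\), \(z\in\R^\nu\), an estimate \(\Hh\) and a radius \(\varepsilon\in[0,\infty]\), set
\begin{gather*}
\Lambda=\Lambda_g(1+|z|+|\Hh|),\qquad \mathsf J=D_zg(z,\Hh),\qquad\beta=\|\mathsf J^{-1}\|,\\
r=2\beta\bigl(|g(z,\Hh)|+\Lambda\varepsilon\bigr),\qquad\omega=|f(z,\Hh)|+\Lambda\varepsilon .
\end{gather*}
The pair \((g,z)\) \emph{passes} for \((\Hh,\varepsilon)\) if \(\mathsf J\) is invertible and
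\begin{enumerate}
\item[(a)] \(2r+\varepsilon\le\min\{1,(2\beta\Lambda)^{-1}\}\);
\item[(b)] \(|f(z,\Hh)|\le\Lambda(r+\varepsilon)\);
\item[(c)] \(P_i>rI_n\) for all \(i\), and \(\omega\le\mu/2\).
\end{enumerate}
Its Newton update is \(z^+=z-\mathsf J^{-1}g(z,\Hh)\).
\end{definition}

The derivative bound \(\Lambda\) is valid on \(\bar B(z,1)\times\bar B(\Hh,1)\). Every segment used in the next two proofs lies in this set.

\begin{lemma}[Consequences of passing]
\label{lem:sound}
Suppose that \(|\Hh-H|\le\varepsilon\) and that \((g,z)\) passes. Then:
\begin{enumerate}
\item[(i)] \(K\) is stabilizing and is a \((5\omega/\mu)\)-equilibrium.
\item[(ii)] The map \(g(\cdot,H)\) has exactly one zero \(\zeta\) in \(\bar B(z,2r)\). It satisfies \(|\zeta-z|\le r\), and its value components are positive definite. Moreover, \(D_zg(\zeta,H)\) is invertible and \(\beta\le\frac32\|D_zg(\zeta,H)^{-1}\|\).
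\item[(iii)] We have \(|z^+-z|\le r/2\) and
\[
|z^+-\zeta|\le\min\bigl\{\tfrac18|z-\zeta|,\ \tfrac12\beta\Lambda|z-\zeta|^2\bigr\}+\beta\Lambda|\Hh-H| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since \(|f(z,H)|\le\omega\), part (i) follows from Lemma~\ref{lem:residual}. For \(w\in\bar B(z,2r)\), condition (a) gives
\begin{equation}
\label{eq:half}
\|I-\mathsf J^{-1}D_zg(w,H)\|\le\beta\Lambda(2r+\varepsilon)\le\tfrac12 .
\end{equation}
Thus \(w\mapsto w-\mathsf J^{-1}g(w,H)\) is \(\frac12\)-Lipschitz on \(\bar B(z,2r)\). It moves \(z\) by at most \(r/2\), so it maps \(\bar B(z,r)\) into itself. This proves the existence, location and uniqueness of \(\zeta\). The rest of (ii) follows from (c) and from~\eqref{eq:half} at \(w=\zeta\).

The bound on \(|z^+-z|\) follows from the definition of \(r\). Next,
\[
z^+-\zeta=\mathsf J^{-1}\bigl[g(\zeta,\Hh)-g(z,\Hh)-\mathsf J(\zeta-z)\bigr]-\mathsf J^{-1}\bigl[g(\zeta,\Hh)-g(\zeta,H)\bigr].
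\]
The two terms are bounded by \(\frac12\beta\Lambda|z-\zeta|^2\) and \(\beta\Lambda|\Hh-H|\). Since \(\beta\Lambda|z-\zeta|\le\beta\Lambda r\le1/4\), part (iii) follows.
\end{proof}

\begin{lemma}[Invariant ball]
\label{lem:trap}
Let \(z^*\in\mathcal Z\) be a nonsingular zero of \(g(\cdot,H)\), where \(g\in\mathfrak D\). Define
\[
\kappa=\max\{1,\|D_zg(z^*,H)^{-1}\|\}\,\Lambda_g(3+|z^*|+|H|),\quad
b=\min\{1,\mu,\min_i\lambda_{\min}(P_i^*)\},\quad \rho=\frac{b}{100\kappa^2}.
\]
If \(|z-z^*|\le\rho\) and \(|\Hh-H|\le\varepsilon\le\rho/(4\kappa)\), then \((g,z)\) passes, \(r\le4\kappa(|z-z^*|+2\varepsilon)\), and \(|z^+-z^*|\le\rho\).
\end{lemma}

\begin{proof}
Write \(\mathsf J_*=D_zg(z^*,H)\). We have \(\Lambda\le\Lambda_g(3+|z^*|+|H|)\le\kappa\) and \(\|\mathsf J_*^{-1}(\mathsf J-\mathsf J_*)\|\le\kappa(\rho+\varepsilon)\le1/2\). Hence \(\mathsf J\) is invertible and \(\beta\Lambda\le2\kappa\). Since \(f\) and \(g\) vanish at \((z^*,H)\),
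\[
r\le4\kappa(|z-z^*|+2\varepsilon)\le6\kappa\rho,\qquad\omega\le\Lambda(\rho+2\varepsilon)\le2\kappa\rho\le\mu/2 .
\]
Condition (a) holds because \(2r+\varepsilon\le13\kappa\rho\le1/(4\kappa)\). Condition (c) holds because \(\lambda_{\min}(P_i)\ge b-\rho>6\kappa\rho\). For (b), write
\[
\mathsf J^{-1}g(z,H)=\Bigl(\int_0^1\mathsf J^{-1}D_zg(z^*+t(z-z^*),H)\,\dd t\Bigr)(z-z^*).
\]
The integrand is within \(\beta\Lambda(\rho+\varepsilon)\le1/2\) of the identity. Therefore \(|z-z^*|\le2\beta|g(z,H)|\le r\), and (b) follows from \(f(z^*,H)=0\). Lemma~\ref{lem:sound} now applies with \(\zeta=z^*\) and gives \(|z^+-z^*|\le\rho/8+2\kappa\varepsilon\le\rho\).
\end{proof}

Fix a list \((g^j,w^j)_{j\ge1}\) in \(\mathfrak D\times\R^\nu\) such that \(\{w^j:g^j=g\}\) is dense in \(\R^\nu\) for every \(g\in\mathfrak D\). Any enumeration of \(\mathfrak D\times\mathbb Q^\nu\) will do.

\begin{algorithm}[H]
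\caption{Deflated policy iteration}
\label{alg:pi}
\textbf{Initialize:} Take any stabilizing \(K^{(0)}\). Let \((g,z^{(1)})\) be the first entry of the list.
\\[2mm]
\textbf{For \(l=1,2,\ldots\):} Receive \((\Hh_l,\varepsilon_l)\) and test \((g,z^{(l)})\) as in Definition~\ref{def:test}.
\begin{itemize}
\item \textbf{Acceptance:} If the pair passes, output the gain component of \(z^{(l)}\) as \(K^{(l)}\). Keep \(g\), and let \(z^{(l+1)}\) be the Newton update of \(z^{(l)}\).
\item \textbf{Rejection:} Otherwise output \(K^{(l)}=K^{(l-1)}\), and let \((g,z^{(l+1)})\) be the next entry of the list.
\end{itemize}
\end{algorithm}

Call round \(l\) \emph{reliable} if \(|\Hh_l-H|\le\varepsilon_l\). A subscript \(l\) marks the test quantities of that round.

\begin{assumption}
\label{ass:estimates}
All but finitely many rounds are reliable, and \(\varepsilon_l\to0\).
\end{assumption}

\begin{theorem}[Global convergence]
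\label{thm:global}
Under Assumption~\ref{ass:estimates}, Algorithm~\ref{alg:pi} has the following properties.
\begin{enumerate}
\item[(i)] In each reliable round with an acceptance, \(K^{(l)}\) is stabilizing and is a \((5\omega_l/\mu)\)-equilibrium. If all rounds are reliable, every iterate is stabilizing.
\item[(ii)] The number of rejections is finite if and only if the game has an equilibrium.
\item[(iii)] If the game has an equilibrium, then \(z^{(l)}\) converges to some \(z^*\in\mathcal Z\), and \(K^{(l)}\) converges to the equilibrium \(K^*\). With \(e_l=|z^{(l)}-z^*|\), there is \(c<\infty\) such that, for all large \(l\),
\begin{equation}
\label{eq:recursion}
e_{l+1}\le\min\{e_l/8,\ c\,e_l^2\}+c\,|\Hh_l-H|,\qquad\omega_l\le c\,(e_l+\varepsilon_l).
\end{equation}
\item[(iv)] If \((f,z^{(l)})\) passes in a reliable round with radius \(r\), then \(\bar B(z^{(l)},r)\) contains a point of \(\mathcal Z\). If the limit in (iii) is regular, this pair passes for all large \(l\), with \(r=O(e_l+\varepsilon_l)\).
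\end{enumerate}
\end{theorem}

\begin{proof}
(i) This follows from Lemma~\ref{lem:sound}(i), since a rejection leaves the output unchanged.

(ii)--(iii) Suppose that an equilibrium exists. By Lemmas~\ref{lem:residual} and~\ref{lem:deflation}, some \(z^\circ\in\mathcal Z\) is a nonsingular zero of some \(g^\circ\in\mathfrak D\). Let \(\kappa,\rho\) be the constants of Lemma~\ref{lem:trap} for this pair. From some round on, all rounds are reliable and \(\varepsilon_l\le\rho/(4\kappa)\). Infinitely many entries of the list lie in \(\{g^\circ\}\times\bar B(z^\circ,\rho)\). If there were infinitely many rejections, one of these entries would be loaded after that round. By Lemma~\ref{lem:trap} and induction, no further rejection would occur. Hence there are finitely many rejections.

Conversely, suppose only that there are finitely many rejections. Then, for \(l\ge l_0\), every round is reliable and accepts the same \(g\). Let \(\zeta_l\) be the zero given by Lemma~\ref{lem:sound}(ii), and recall that \(|z^{(l+1)}-z^{(l)}|\le r_l/2\). If \(r_{l+1}\le r_l\), then \(\zeta_{l+1}\in\bar B(z^{(l)},2r_l)\). If \(r_{l+1}>r_l\), then \(\zeta_l\in\bar B(z^{(l+1)},2r_{l+1})\). In both cases, uniqueness gives \(\zeta_{l+1}=\zeta_l\). Denote the common value by \(z^*\).

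Condition (a) gives \(|z^{(l)}-z^*|\le1\) and \(|\Hh_l-H|\le1\), so \(\Lambda_l\) is bounded. By Lemma~\ref{lem:sound}(ii), \(\beta_l\) is bounded as well. Lemma~\ref{lem:sound}(iii) now yields the first inequality in~\eqref{eq:recursion}, and hence \(e_l\to0\). Since \(g(z^*,H)=0\),
\[
r_l\le2\beta_l\Lambda_l(e_l+2\varepsilon_l)\to0 .
\]
Condition (b) gives \(\omega_l\le\Lambda_l(r_l+2\varepsilon_l)\). This proves the second inequality in~\eqref{eq:recursion} and, in the limit, \(f(z^*,H)=0\). The value components of \(z^*\) are positive definite by Lemma~\ref{lem:sound}(ii). Thus \(z^*\in\mathcal Z\), which completes (ii) and (iii).

(iv) Apply Lemma~\ref{lem:sound}(ii) and Lemma~\ref{lem:trap} with \(g=f\).
\end{proof}

\begin{remark}
The first bound in~\eqref{eq:recursion} is linear in the actual error \(|\Hh_l-H|\), however degenerate \(z^*\) is. This is possible because the algorithm tracks a zero of \(g(\cdot,\Hh_l)\), which need not be an equilibrium of the estimated game. The radius \(\varepsilon_l\) is used only in the test.
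\end{remark}

\begin{remark}
The list may begin with \(f\) and any preferred guesses, such as iterates of ordinary policy iteration. By Lemma~\ref{lem:trap}, no search takes place if the first guess is close to a regular equilibrium and the estimates are accurate. By Remark~\ref{rem:regular}, this applies to every equilibrium certified in~\cite{wang}.
\end{remark}

\subsection{Off-policy Q-learning from exact and from finite data}
\label{subsec:q}
The map \(H\) gives the Q-matrices of all players for all value matrices. We learn it from data generated by one behavior policy. Neither the individual coefficients in~\eqref{eq:dynamics} nor the measure \(\lambda\) is estimated.

We begin with the data of~\cite{wang}. These are a square-integrable behavior trajectory \(Y=(X,u)\), finitely many times \(t_0<t_1<\cdots\), and the exact conditional moments
\[
\mathcal I_k=\E^{\mathcal F_{t_k}}\!\int_{t_k}^{t_{k+1}}YY^\top\dd s,\qquad
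\mathcal X_k=\E^{\mathcal F_{t_k}}\bigl[X(t_{k+1})X(t_{k+1})^\top\bigr]-X(t_k)X(t_k)^\top .
\]
Their excitation assumption implies, for each of their target profiles \(K\), the injectivity on \(\mathcal S^d\) of the regression map
\[
\Phi_K:Q\mapsto\bigl(\langle\mathcal I_k,Q-\diag(P,0)\rangle-\langle\mathcal X_k,P\rangle\bigr)_k,\qquad P=\mathbf K^\top Q\mathbf K .
\]

\begin{corollary}[Exact data]
\label{cor:population}
Suppose that \(\Phi_K\) is injective for one profile \(K\). Then \(H\) is the unique solution of the linear equations \(\langle\mathcal I_k,H(P)\rangle=\langle\mathcal X_k,P\rangle\), for all \(k\) and \(P\in\mathcal S^n\). Run Algorithm~\ref{alg:pi} with this solution and \(\varepsilon_l=0\), from any stabilizing \(K^{(0)}\). Every iterate is stabilizing. If the game has an equilibrium, the gains and value matrices converge to those of an equilibrium, and \(e_{l+1}\le c\,e_l^2\) for all large \(l\).
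\end{corollary}

\begin{proof}
The equations hold by It\^o's formula. Consequently \(\Phi_K\) factors through the map \(Q\mapsto(\langle\mathcal I_k,Q\rangle)_k\) on \(\mathcal S^d\). That map therefore has rank \(\dim\mathcal S^d\), which gives uniqueness. Now apply Theorem~\ref{thm:global}.
\end{proof}

We turn to sampled data. Put
\[
G_0=[A+BK^{(0)},\,B],\qquad G_1=[C+DK^{(0)},\,D],\qquad G(e)=[E(e)+F(e)K^{(0)},\,F(e)].
\]

\begin{assumption}
\label{ass:moments}
The learner knows a stabilizing \(K^{(0)}\), an exponent \(p\in(2,4]\), and a number \(M>0\) that bounds each of
\[
\|G_0\|,\qquad\|G_1\|^2,\qquad\int_{\mathcal E}\|G(e)\|^2\lambda(\dd e),\qquad\int_{\mathcal E}\|G(e)\|^p\lambda(\dd e).
\]
\end{assumption}

Let \(h=1/(34M)\). On the window \((kh,(k+1)h]\), \(k\ge0\), apply the behavior policy \(u(s)=K^{(0)}X(s-)+v_k\). The probing signals \(v_k\) are independent, uniform on \([-1,1]^m\), and independent of the noise. Only the states \(X_k\) and \(X_k^+\) at the beginning and end of each window are recorded.

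\begin{assumption}
\label{ass:design}
One of the following holds.
\begin{enumerate}
\item[(a)] The data come from one trajectory, so that \(X_{k+1}=X_k^+\). The only subspace \(\mathcal V\subset\mathcal S^n\) with \(H(\mathcal V)\subset\{\diag(P,0):P\in\mathcal V\}\) is \(\{0\}\).
\item[(b)] At the beginning of each window, the state is reset to an independent uniform point of \([-1,1]^n\).
\end{enumerate}
\end{assumption}

\begin{remark}
The condition in (a) is a rank condition of Kalman type. It holds if \(n=1\) and \(B\ne0\). Without noise it follows from controllability of \((A,B)\), because the common kernel of the matrices in \(\mathcal V\) is \(A\)-invariant and contains the range of \(B\). Case (b) places no restriction on the game.
\end{remark}

Let \(Z_k=(X_k,v_k)\) and \(Z_k^+=(X_k^+,v_k)\). Regarding elements of \(\mathcal S^d\) as column vectors, define
\[
\phi_k=\frac{Z_kZ_k^\top}{1+|Z_k|^2},\quad
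\psi_k=\frac{Z_k^+Z_k^{+\top}}{1+|Z_k|^2},\quad
\Gamma_l=\sum_{k<l}\phi_k\phi_k^\top,\quad
\widehat U_l=\Gamma_l^{-1}\sum_{k<l}\phi_k\psi_k^\top .
\]
Let \(S\) be the matrix of the map \((x,u)\mapsto(x,u-K^{(0)}x)\). Fix \(\delta\in(0,1)\), and write \(j=\lceil\log_2(l+1)\rceil\). If \(\Gamma_l>0\) and \(\|\widehat U_l-I\|\le1/2\), define \(\log\widehat U_l\) by its power series and set
\begin{equation}
\label{eq:estimator}
\Hh_l(P)=\frac1hS^\top\bigl[(\log\widehat U_l)(\diag(P,0))\bigr]S,\qquad
\varepsilon_l=\frac{2\|S\|^2}{h\,\lambda_{\min}(\Gamma_l)}\Bigl(\frac{22\cdot2^jj(j+1)}{\delta}\Bigr)^{2/p}.
\end{equation}
Otherwise set \(\Hh_l=0\) and \(\varepsilon_l=\infty\).

\begin{algorithm}[H]
\caption{Finite-data off-policy Q-learning}
\label{alg:q}
\textbf{Initialize:} Choose \(\delta\in(0,1)\), and initialize Algorithm~\ref{alg:pi} with \(K^{(0)}\).
\\[2mm]
\textbf{For \(l=1,2,\ldots\):}
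\begin{itemize}
\item \textbf{Data Collection:} Run the behavior policy for one more window.
\item \textbf{Regression:} Compute \((\Hh_l,\varepsilon_l)\) by~\eqref{eq:estimator}.
\item \textbf{Policy Update:} Perform round \(l\) of Algorithm~\ref{alg:pi}.
\end{itemize}
\end{algorithm}

Let \(\bar G_0,\bar G_1,\bar G(e)\) be the \(d\times d\) matrices obtained by appending \(m\) zero rows. Within a window, \(Z=(X,v_k)\) solves the homogeneous linear equation with these drift, diffusion and jump coefficients. Its generator acts on quadratic forms by
\[
\mathcal A(Q)=\bar G_0^\top Q+Q\bar G_0+\bar G_1^\top Q\bar G_1+\int_{\mathcal E}\bar G(e)^\top Q\bar G(e)\,\lambda(\dd e).
\]
Put \(U=\exp(h\mathcal A)\), and let \(\E_k\) denote expectation given the past, including \(Z_k\). Then
\begin{equation}
\label{eq:transition}
\E_k\bigl[Z_k^{+\top}QZ_k^+\bigr]=Z_k^\top U(Q)Z_k,\qquad H(P)=S^\top\mathcal A(\diag(P,0))S .
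\end{equation}
Since \(\|h\mathcal A\|\le4Mh<1/8\), we have \(\|U-I\|<1/4\) and \(\log U=h\mathcal A\). Define \(\mathfrak M_l=\sum_{k<l}\phi_k(\psi_k-U^\top\phi_k)^\top\).

\begin{lemma}[Confidence radii]
\label{lem:confidence}
Let Assumption~\ref{ass:moments} hold, with or without resets. Then \(\E|\mathfrak M_l|^{p/2}\le22l\), and
\begin{equation}
\label{eq:error}
|\Hh_l-H|\le\frac{2\|S\|^2|\mathfrak M_l|}{h\,\lambda_{\min}(\Gamma_l)}\qquad\text{whenever }\varepsilon_l<\infty .
\end{equation}
With probability at least \(1-\delta\), all rounds are reliable. Almost surely, all but finitely many rounds are reliable and \(|\mathfrak M_l|=O(l^{2/p}(\log l)^{4/p})\).
\end{lemma}

\begin{proof}
The Hessian of \(|y|^p\) has norm at most \(12|y|^{p-2}\), and \((1+t)^{p-2}\le2(1+t^{p-2})\) for \(t\ge0\). By Taylor's formula, the generator of \(Z\) applied to \(|y|^p\) is at most
\[
\Bigl(4\|G_0\|+6\|G_1\|^2+12\int_{\mathcal E}(\|G\|^2+\|G\|^p)\,\lambda(\dd e)\Bigr)|y|^p\le34M|y|^p .
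\]
Localization and Gronwall's inequality give \(\E_k|Z_k^+|^p\le\exp(1)|Z_k|^p\).

Put \(q=p/2\in(1,2]\), so that \(\E_k|\psi_k|^q\le\exp(1)\). By~\eqref{eq:transition}, \(\E_k\psi_k=U^\top\phi_k\). Since \(|\phi_k|\le1\), the process \(\mathfrak M_l\) is a martingale whose increments \(\xi_k\) satisfy \(\E_k|\xi_k|^q\le2^q\exp(1)<11\).

We next use the argument of von Bahr and Esseen~\cite{bahr}. The parallelogram law and concavity give
\[
|a+\xi|^q+|a-\xi|^q\le2(|a|^2+|\xi|^2)^{q/2}\le2|a|^q+2|\xi|^q .
\]
Take \(a=\mathfrak M_k\) and \(\xi=\xi_k\). Jensen's inequality gives \(\E_k|a-\xi|^q\ge|a|^q\). Hence \(\E_k|\mathfrak M_{k+1}|^q\le|\mathfrak M_k|^q+22\), which proves the moment bound. By Doob's inequality,
\begin{equation}
\label{eq:doob}
\Pb\Bigl(\max_{l\le2^j}|\mathfrak M_l|^q>\frac{22\cdot2^jj(j+1)}{\delta}\Bigr)\le\frac{\delta}{j(j+1)},\qquad j\ge1 .
\end{equation}

We have \(\widehat U_l-U=\Gamma_l^{-1}\mathfrak M_l\). If \(\|\widehat U_l-I\|\le1/2\), termwise comparison of the logarithmic series gives
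\[
|\log\widehat U_l-\log U|\le\sum_{i\ge1}2^{1-i}|\widehat U_l-U|=2|\widehat U_l-U| .
\]
Together with~\eqref{eq:transition}, this proves~\eqref{eq:error}. The bounds in~\eqref{eq:doob} sum to \(\delta\). The remaining claims follow from the union bound and the Borel--Cantelli lemma.
\end{proof}

\begin{lemma}[Persistence of excitation]
\label{lem:excitation}
Under Assumptions~\ref{ass:moments} and~\ref{ass:design}, \(\Gamma_l/l\) converges almost surely to a positive definite matrix.
\end{lemma}

\begin{proof}
In case (b), the \(Z_k\) are independent and have a common density. A nonzero quadratic form is then almost surely nonzero at \(Z_k\), and the law of large numbers applies.

In case (a), linearity gives \(X_{k+1}=\mathbf A_kX_k+\mathbf b_k\), where the triples \((\mathbf A_k,\mathbf b_k,v_k)\) are independent, identically distributed and square integrable. By Lemma~\ref{lem:lyapunov}, \(\E|\mathbf A_{k-1}\cdots\mathbf A_0|^2\) decays geometrically. Extend the triples to negative \(k\), and put
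\[
\tilde X_k=\sum_{i\ge1}\mathbf A_{k-1}\cdots\mathbf A_{k-i+1}\mathbf b_{k-i},\qquad\tilde Z_k=(\tilde X_k,v_k).
\]
The series converges in \(L^2\) and almost surely. The sequence \(\tilde Z_k\) is stationary and ergodic, and \(X_k-\tilde X_k\to0\) almost surely. The map \(\phi(y)=yy^\top/(1+|y|^2)\) is bounded and uniformly continuous. By the ergodic theorem, \(\Gamma_l/l\to\E[\phi(\tilde Z_0)\phi(\tilde Z_0)^\top]\). The kernel of this limit is
\[
\mathcal N=\{Q\in\mathcal S^d:\tilde Z_0^\top Q\tilde Z_0=0\ \text{a.s.}\}.
\]

Since \(v_0\) has a density and is independent of \(\tilde X_0\), a matrix \(Q\) belongs to \(\mathcal N\) exactly when
\begin{equation}
\label{eq:kernel}
Q_{vv}=0,\qquad Q_{vx}\tilde X_0=0,\qquad\tilde X_0^\top Q_{xx}\tilde X_0=0\quad\text{a.s.}
\end{equation}
These relations then hold for \(\tilde X_1\) too, so the form \(Q\) vanishes almost surely at \((\tilde X_1,v_0)\). By~\eqref{eq:transition}, \(U\mathcal N\subset\mathcal N\). The logarithmic series gives \(\mathcal A\mathcal N\subset\mathcal N\). Also by~\eqref{eq:transition}, the rank condition says that \(\{\diag(P,0):P\in\mathcal S^n\}\) contains no nonzero \(\mathcal A\)-invariant subspace.

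Let \(V\) be the linear span of the support of \(\tilde X_0\). Then the support of \(\tilde Z_0\) spans \(V\times\R^m\). Let \(\pi\) be the orthogonal projection onto \(V^\perp\). Since \(\diag(\pi,0)\in\mathcal N\), its image under \(\mathcal A\) lies in \(\mathcal N\). This means that
\[
|\pi G_1\tilde Z_0|^2+\int_{\mathcal E}|\pi G(e)\tilde Z_0|^2\lambda(\dd e)=0\quad\text{a.s.}
\]
Let \(v^1\) be the first coordinate of \(v\). For \(w\in V^\perp\), the form \(y=(x,v)\mapsto(w^\top x)v^1\) also belongs to \(\mathcal N\). Its image under \(\mathcal A\) is \((w^\top G_0y)v^1\), so \(w^\top G_0\tilde Z_0=0\) almost surely. Thus \(G_0\), \(G_1\) and \(\lambda\)-almost every \(G(e)\) map \(V\times\R^m\) into \(V\).

It follows that, if \(PV=0\), the symmetric matrix \(\mathcal A(\diag(P,0))\) annihilates \(V\times\R^m\). Hence \(\{\diag(P,0):PV=0\}\) is \(\mathcal A\)-invariant, and the rank condition forces \(V=\R^n\). By~\eqref{eq:kernel}, every element of \(\mathcal N\) now has the form \(\diag(P,0)\). A second use of the rank condition gives \(\mathcal N=\{0\}\).
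\end{proof}

We can now state the main result. Round \(l\) uses \(T=lh\) units of observation time.

\begin{theorem}[Convergence of Algorithm~\ref{alg:q}]
\label{thm:finite}
Suppose that Assumptions~\ref{ass:moments} and~\ref{ass:design} hold. Then:
\begin{enumerate}
\item[(i)] With probability at least \(1-\delta\), all rounds are reliable. On this event every \(K^{(l)}\) is stabilizing, and every accepted \(K^{(l)}\) is a \((5\omega_l/\mu)\)-equilibrium.
\item[(ii)] Almost surely, the number of rejections is finite if and only if the game has an equilibrium.
\item[(iii)] If the game has an equilibrium, then \(z^{(l)}\) converges almost surely to a possibly random point \(z^*\in\mathcal Z\), and
\[
|K^{(l)}-K^*|+|z^{(l)}-z^*|=O_{\Pb}\bigl(T^{-(1-2/p)}\bigr).
\]
Almost surely, this error and the certificate \(\omega_l\) are \(O\bigl(T^{-(1-2/p)}(\log T)^{4/p}\bigr)\).
\end{enumerate}
\end{theorem}

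\begin{proof}
By Lemmas~\ref{lem:confidence} and~\ref{lem:excitation}, \(\widehat U_l\to U\) almost surely. Hence \(\varepsilon_l\) is eventually finite, and \(\varepsilon_l=O(l^{2/p-1}(\log l)^{4/p})\). Assumption~\ref{ass:estimates} therefore holds almost surely. Lemma~\ref{lem:confidence} and Theorem~\ref{thm:global} give (i), (ii) and the convergence in (iii). Iterating~\eqref{eq:recursion} gives the almost sure rates.

By~\eqref{eq:recursion}, \eqref{eq:error} and Lemma~\ref{lem:excitation}, there is an almost surely finite random variable \(c'\) such that
\[
e_l\le c'\Bigl(8^{-l}+\sum_{k=1}^{l-1}8^{k-l}\frac{|\mathfrak M_k|}{k}\Bigr),\qquad l\ge1 .
\]
Since \(\E|\mathfrak M_k|\le(22k)^{2/p}\), the bracket has expectation \(O(l^{2/p-1})\). Markov's inequality gives \(e_l=O_{\Pb}(l^{2/p-1})\). After the last rejection, \(|K^{(l)}-K^*|\le e_l\).
\end{proof}

\subsection{Sharpness of the moment condition and of the rate}
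\label{subsec:lower}
In this subsection a \emph{learner} may use non-anticipative controls, reset the state, randomize, and observe the whole path. After time \(T\) it reports a profile \(\widehat K_T\). In each family below, all games have the same weights and follow the same ordinary differential equation between jumps. The report is therefore a function of the jumps in \([0,T]\) and of the learner's own randomness. Jump terms are written in uncompensated form. The intensities are finite, so the compensator can be absorbed into \(A\).

All the constructions use four players with scalar controls, grouped in the pairs \(\{1,2\}\) and \(\{3,4\}\), with
\begin{equation}
\label{eq:weights}
R_{ii}=1,\qquad R_{ij}=5\ \text{ for partners},\qquad R_{ij}=\tfrac12\ \text{ otherwise}.
\end{equation}
The symmetric matrix \((R_{ij}-1)_{ij}\) has eigenvalues \(3,5,-4,-4\). An eigenvector for \(5\) is \(\chi=(1,1,-1,-1)\).

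\begin{lemma}
\label{lem:scalar}
Let \(n=1\), \(B_j=N_j=1\) and \(D=F=0\), with the weights~\eqref{eq:weights}. Suppose that \(\alpha:=2A+C^2+\int E^2\dd\lambda\ge0\). The unique equilibrium is \(K_j=-k(\alpha)\) for all \(j\), where \(k(\alpha)=\frac12(\alpha+\sqrt{\alpha^2+4})\).
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:residual}, equilibria correspond to positive solutions \(k_i=P_i=-K_i\) of
\begin{equation}
\label{eq:scalar}
\Bigl(2\sum_jk_j-\alpha\Bigr)k_i=1+\sum_jR_{ij}k_j^2 .
\end{equation}
The factor in parentheses is positive. Subtracting the equations of players 1 and 2 gives
\[
(k_1-k_2)\Bigl(2\sum_jk_j-\alpha+4k_1+4k_2\Bigr)=0 .
\]
Hence \(k_1=k_2\), and likewise \(k_3=k_4\). Subtracting the equations of players 1 and 3 now gives \((k_1-k_3)(k_1+k_3+\alpha)=0\). So all \(k_i\) are equal, and~\eqref{eq:scalar} becomes \(k^2-\alpha k-1=0\).
\end{proof}

We shall use that \(k'\ge1/2\) on \([0,\infty)\) and \(k'\le3/4\) on \([0,1]\).

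\begin{theorem}[Lower bounds]
\label{thm:lower}
For each of the following statements there is a family of games for which it holds. Every game in the family has an equilibrium and satisfies the bounds of Assumption~\ref{ass:moments} for the indicated \(p\), with a common \(M\) and a common stabilizing \(K^{(0)}\).
\begin{enumerate}
\item[(i)] For \(p=2\) and every learner, there is a game in which the distance from \(\widehat K_T\) to the set of equilibria does not tend to zero in probability.
\item[(ii)] For \(p\in(2,4]\) and every learner, there is a game in which \(|\widehat K_T-K^*|\) is not \(O_{\Pb}(T^{-a})\) for any \(a>1-2/p\).
\item[(iii)] For \(p=4\), the family is indexed by \(\tau\in[1,2]\). For every learner, the set of \(\tau\) at which \(\sqrt T\,|\widehat K_T-K^*|\to0\) in probability is Lebesgue null.
\end{enumerate}
In (ii) and (iii), the equilibrium \(K^*\) is unique and the rank condition of Assumption~\ref{ass:design}(a) holds.
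\end{theorem}

\begin{proof}
(i) \textbf{The games.} The state is \((x,w)\in\R\times\R^2\). The control weights are~\eqref{eq:weights}, and the state cost of player \(i\) is the positive definite form \(x^2+|w|^2+\chi_ixw_2\). For \(\alpha\in[0,1]\), put
\[
c(\alpha)=\frac{1-\alpha}4,\qquad
\Omega(\alpha)=-k(\alpha)I_2-\begin{bmatrix}0&c(\alpha)\\c(\alpha)&1\end{bmatrix}.
\]
Then \(\Omega\) is \(1\)-Lipschitz in operator norm, and \(\Omega(\alpha)\le-\frac34I_2\). Between jumps, let \(\dot x=\sum_iu_i\) and \(\dot w=\Omega(0)w\).

Put \(\alpha_j=1-2^{-j}\) for \(j\ge0\), and \(\alpha_\infty=1\). A jump of type \(j\ge1\) has intensity \(\lambda_j\in(0,2^{-j}]\) and sends \((x,w)\) to \((s_jx,L_jw)\), where
\[
s_j=\Bigl(1+\frac{2^{-j}}{\lambda_j}\Bigr)^{1/2},\qquad
L_j=\frac1{s_j}\Bigl(I_2+\frac{\Omega(\alpha_j)-\Omega(\alpha_{j-1})}{\lambda_j}\Bigr).
\]
For \(J\in\{1,2,\dots,\infty\}\), let \(\mathcal G_J\) be the game with the jump types \(j\le J\). The family consists of all these games, for all choices of intensities.

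Since \(\|L_j\|\le s_j\), we have \(\int\|E\|^2\dd\lambda\le4\sum_j\lambda_js_j^2\le8\). The total intensity is at most one, so the compensator is uniformly bounded too. With \(\alpha=\alpha_J\), telescoping shows that the generator of \(\mathcal G_J\) acts by
\begin{equation}
\label{eq:generator}
x^2\mapsto\alpha x^2+2x\sum_iu_i,\qquad xw\mapsto x\,\Omega(\alpha)w+w\sum_iu_i .
\end{equation}
It maps quadratic forms in \(w\) to quadratic forms in \(w\). The image of \(|w|^2\) is at most \((\alpha-\frac32)|w|^2\le-\frac12|w|^2\). Hence the profile \(u_i=-x\) stabilizes every game in the family, and a common \(M\) exists.

\textbf{Their equilibria.} Write the first row of \(P_i\) as \((k_i,y_i)\), with \(y_i\in\R^{1\times2}\). Stationarity reads \(K_i=-(k_i,y_i)\). By~\eqref{eq:generator}, the \(x^2\)-coefficient of \(\Upsilon_i=0\) is~\eqref{eq:scalar}, so \(k_i=k:=k(\alpha)\). The \(xw\)-coefficient is
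\[
y_i\bigl(\Omega(\alpha)-4kI_2\bigr)+k\sum_j(R_{ij}-1)y_j+\chi_i(0,\tfrac12)=0 .
\]
Expand \((y_i)_i\) in eigenvectors of \((R_{ij}-1)_{ij}\). The matrices \(\Omega(\alpha)-kI_2\) and \(\Omega(\alpha)-8kI_2\) are invertible. The system is therefore equivalent to
\[
y_i=\chi_iy,\qquad y\begin{bmatrix}0&c(\alpha)\\c(\alpha)&1\end{bmatrix}=(0,\tfrac12).
\]
For \(J<\infty\), the only solution is \(y=(1/(2c(\alpha)),0)\). For \(J=\infty\), the solutions are \(y=(t,\frac12)\) with \(t\in\R\).

Each solution gives an equilibrium. Indeed, \(\sum_iy_i=0\), so \(\sum_iu_i=-4kx\), and the profile is stabilizing because \(\alpha<8k\). Its value matrices are positive definite by Lemma~\ref{lem:lyapunov}. For this fixed profile, the \(x^2\)- and \(xw\)-coefficients of the evaluation equations determine their first rows uniquely, because \(\alpha-8k\ne0\) and \(\Omega(\alpha)-4kI_2\) is invertible. These rows are thus \((k,y_i)\), and stationarity holds.

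In particular, the last entry of \(K_1\) equals \(0\) at the equilibrium of \(\mathcal G_J\) for \(J<\infty\). It equals \(-\frac12\) at every equilibrium of \(\mathcal G_\infty\).

\textbf{Choice of intensities.} Suppose that a learner is consistent on the whole family. Let \(\mathcal B_T\) be the event that the last entry of player 1's reported gain has modulus at most \(1/4\). Set \(\lambda_1=1/2\). Given \(\lambda_1,\dots,\lambda_J\), choose \(T_J\ge J\), larger than the preceding times, such that \(\mathcal B_{T_J}\) has probability at least \(3/4\) in \(\mathcal G_J\). Then set \(\lambda_{J+1}=2^{-J-2}/T_J\).

In the resulting game \(\mathcal G_\infty\), a jump of type greater than \(J\) occurs before \(T_J\) with probability at most \(T_J\sum_{j>J}\lambda_j\le1/4\). Without such a jump, the experiment coincides with that in \(\mathcal G_J\). Hence \(\mathcal B_{T_J}\) has probability at least \(1/2\) in \(\mathcal G_\infty\), for every \(J\). On this event the report is at distance at least \(1/4\) from all equilibria, a contradiction.

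(ii) Use the scalar game of Lemma~\ref{lem:scalar} with
\begin{equation}
\label{eq:scalar-dynamics}
\dd X=\sum_iu_i\,\dd s+\int_{\mathcal E}E(e)X(s-)\,\Pi(\dd s,\dd e),\qquad\alpha=\int_{\mathcal E}(2E+E^2)\,\dd\lambda .
\end{equation}
For \(\sigma\in\{0,1\}^{\mathbb N}\), give the mark \(j\ge1\) intensity \(\sigma_j2^{-j}\) and amplitude \(E(j)=(2^j/j^2)^{1/p}\). The total intensity is at most one and \(\int E^p\dd\lambda\le2\). Hence \(0\le\alpha\le5\), the profile \(K_i^{(0)}=-1\) is stabilizing, and a common \(M\) exists.

Changing \(\sigma_j\) changes \(\alpha\) by at least \(\Delta_j=j^{-4/p}2^{-j(1-2/p)}\), and so changes \(K^*\) by at least \(\Delta_j/2\). With probability \(\exp(-1)\), no jump with mark \(j\) occurs before time \(2^j\), and the reports in the two games then coincide. Therefore
\[
\pi_j(\sigma)=\Pb_\sigma\bigl(|\widehat K_{2^j}-K^*|\ge\Delta_j/4\bigr)
\]
has mean at least \(\exp(-1)/2\) when the coordinates of \(\sigma\) are independent fair bits. By the reverse Fatou lemma, some \(\sigma\) has \(\limsup_j\pi_j(\sigma)>0\). This proves (ii).

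(iii) We use the classical argument against superefficiency~\cite{lecam}. In~\eqref{eq:scalar-dynamics}, take one mark with \(E=1\) and intensity \(\tau\in[1,2]\). Then \(\alpha=3\tau\), and \(K_i^{(0)}=-1\) is stabilizing. For integers \(T\), put
\[
\pi_T(\tau)=\Pb_\tau\bigl(|\widehat K_T-K^*|\ge\tfrac12T^{-1/2}\bigr),\qquad\tau'=\tau+T^{-1/2}.
\]
The Poisson processes on \([0,T]\) with intensities \(\tau\) and \(\tau'\) have relative entropy at most \(T(\tau-\tau')^2/\tau'\le1\). The two equilibria are at least \(\frac32T^{-1/2}\) apart. Pinsker's inequality gives
\[
\pi_T(\tau)+\pi_T(\tau')\ge1-2^{-1/2}.
\]
Let \(\mathcal C=\{\tau\in[1,2]:\pi_T(\tau)\to0\}\), and integrate this inequality over \(\mathcal C\cap(\mathcal C-T^{-1/2})\). The left side tends to zero by dominated convergence. The measure of the domain tends to that of \(\mathcal C\), by continuity of translations in \(L^1\). Hence \(\mathcal C\) is null.
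\end{proof}

\begin{remark}
Suppose that resets are allowed. Theorems~\ref{thm:finite} and~\ref{thm:lower}(i) then give an exact threshold for \(p\in[2,4]\). A stabilizing profile and the bounds of Assumption~\ref{ass:moments} suffice to learn an equilibrium in every game that has one if and only if \(p>2\). With exact expectations, Corollary~\ref{cor:population} needs only \(p=2\).
\end{remark}

\section{Examples}
\label{sec:examples}
We illustrate the two difficulties described in the introduction. Both examples are solved in closed form, and no simulation is involved.

\paragraph{A unique equilibrium that is unstable for policy iteration.}
Take~\eqref{eq:scalar-dynamics} with \(E=1\), intensity \(1/2\), and the weights of Lemma~\ref{lem:scalar}. Then \(\alpha=3/2\), and the unique equilibrium is \(K_i^*=-2\). In the variables \(k_i=-K_i\), the policy-iteration map of~\cite{wang} and its derivative are
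\[
\mathcal T_i(k)=\frac{1+\sum_jR_{ij}k_j^2}{2\sum_jk_j-3/2},\qquad D\mathcal T(k^*)=\frac8{29}(R_{ij}-1)_{ij}.
\]
The eigenvalues are \(24/29\), \(40/29\) and \(-32/29\), the last one twice. A contraction on an invariant ball would have \(k^*\) as its fixed point. So the certificate of~\cite{wang} fails for every ball and every norm.

In fact, policy iteration converges to \(k^*\) only from a null set of initial profiles. The local stable manifold of \(k^*\) is a curve. The rational map \(\mathcal T\) has a Jacobian determinant that is not identically zero, so the iterated preimages of this curve are null. In contrast, Corollary~\ref{cor:population} applies from every stabilizing profile, and Theorem~\ref{thm:finite} gives the rate \(T^{-1/2}\) from one trajectory.

\paragraph{An equilibrium that disappears under perturbation.}
Let \(N=2\), \(n=1\), \(N_i=R_{ii}=1\) and \(R_{12}=R_{21}=4\). Let
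\[
\dd X=\bigl(-\tfrac52X+u_1+u_2\bigr)\dd s+X(s-)\,\dd\Pi(s),
\]
where \(\Pi\) is a Poisson process with intensity \(\tau\). Then \(\alpha=3\tau-5\). Subtracting the two equations~\eqref{eq:scalar} gives \(k_1=k_2=k\), and they reduce to
\[
(k-1)^2=3(1-\tau)k .
\]
At \(\tau=1\), the unique equilibrium is \(k=1\). For \(\tau>1\) there is none. For \(\tau\) slightly below \(1\) there are two, at distance of order \(\sqrt{1-\tau}\) from \(1\). Solving a game with an estimated \(\tau\) thus either fails or loses a square root.

Here one deflation suffices. Take \(g=(\Xi_1,\Xi_2,\Upsilon_1,\pm\det D_zf)\in\mathfrak D\). After eliminating \(P_i=k_i\), its last two equations are
\begin{align*}
1-k_1^2-2k_1k_2+4k_2^2+\alpha k_1&=0,\\
(\alpha-2k_1-2k_2)^2-(8k_2-2k_1)(8k_1-2k_2)&=0 .
\end{align*}
At \((k_1,k_2,\alpha)=(1,1,-2)\), their gradients in \(k\) are \((-6,6)\) and \((-12,-12)\), which are independent. If \(\alpha\) is replaced by \(-2+\eta\), with small \(\eta\) of either sign, the nearby solution is
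\[
(k_1,k_2)=(1,1)-\tfrac{\eta}{12}(5,7)+O(\eta^2).
\]
The error is linear in \(\eta\), in agreement with~\eqref{eq:recursion}.

This example also explains two restrictions in our theorems. First, compare \(\tau=1\) with \(\tau=1-T^{-1/2}\). By the entropy bound used above, every learner has an error of order at least \(T^{-1/4}\) in one of these games, with probability bounded away from zero. The rate in Theorem~\ref{thm:finite} therefore cannot be uniform over games.

Second, consider a sequential rule that asserts the existence of an equilibrium with probability at most \(\delta\) whenever \(\tau>1\). Probabilities of events determined by \([0,T]\) are continuous in \(\tau\). Letting \(\tau\downarrow1\) and then \(T\to\infty\) shows that the rule asserts existence with probability at most \(\delta\) at \(\tau=1\) as well. Hence regularity cannot simply be dropped from Theorem~\ref{thm:global}(iv). This equilibrium can be learned at the rate \(T^{-1/2}\), although its existence cannot be certified from finite data.

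\section{Conclusion}
\label{sec:conclusion}
For LQ jump-diffusion games with a known stabilizing profile and sufficiently informative data, the existence of an equilibrium is the only condition on the game needed for learning one. With exact data, deflated policy iteration converges quadratically after a finite search. With sampled data and known bounds on the coefficients and on a jump moment of order \(p\in(2,4]\), it attains the optimal exponent \(1-2/p\) in each such game, including degenerate ones. For \(p=2\), no learner is consistent on all of them. It remains open how short the search can be made for natural classes of games, and whether players who do not know each other's weights can obtain the same guarantees.

\end{document}
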